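\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\newenvironment{assumption}[2]{\par\medskip\noindent\textbf{Assumption #1.} (#2)\ \itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\textsc{Measurement Error and a Binary Instrument: Identification Beyond All Orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonparametric regression whose regressor has a classical measurement error of unknown distribution, when the only side information is a binary instrument. Earlier results for this model are accurate to a fixed power of the noise-to-signal ratio $\tau$. We show that the model is point identified at every noise level if either the error or the true regressor is bounded on one side. The outcome may be binary. The distribution of the true regressor is arbitrary apart from having a sub-Gaussian tail on that side. The regression function and the propensity of the instrument must be regular analytic functions; with an unbounded regressor they need to be monotone only in the tail. For unbounded sub-Gaussian errors, the moments of the error are identified up to $\exp(-c/\tau^{2})$, and so is the regression function, with a logarithmic loss in the exponent. The power $\tau^{-2}$ is sharp, already in the linear normal model. The same argument verifies, for every expansion order, the identification assumption behind the estimator of Evdokimov and Zeleneev.
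\end{abstract}

\section{Introduction}

In a linear regression, one binary instrument removes the Errors-In-Variables (EIV) bias. Exact identification of nonlinear regressions has required considerably more: a second linear measurement, a completeness condition, an additive first stage with large support, or a regression error that is independent of the regressor.

This paper determines what a binary instrument identifies by itself. The researcher observes $(X,Y,Z)$, where
\begin{equation}\label{eq:model}
X=X^*+\varepsilon,\qquad \E[Y|X^*,Z]=\rho(X^*),\qquad Z\in\{0,1\},
\end{equation}
and the measurement error $\varepsilon$ is classical. The function $\rho$ and the distributions of the scalars $X^*$ and $\varepsilon$ are unknown. So is the \emph{propensity} $p(x)\equiv\Pr(Z=1|X^*=x)$.

\begin{example*}[Two Groups]
Let $Y$ be a binary choice, $X^*$ log income, and $Z$ an indicator of a group that affects the choice only through income. Suppose that in the population $\rho$ is logistic, and $X^*$ is normal in each group, with different means and a common variance. The researcher does not know these functional forms. Both $Y$ and $Z$ are binary, so neither is complete for $X^*$, and the support of $X^*$ has no boundary. \hfill$\blacksquare$
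\end{example*}

\citet[henceforth EZ]{EZ} argue that a discrete instrument is enough when the noise-to-signal ratio $\tau$ is moderate. Their Measurement Error Robust Moments (MERM) estimator corrects the moment conditions of a parametric model to order $K$ in $\tau$. Its theory lets $\tau\to0$ and rests on a high-level identification assumption. \citet{EZNP} identify a nonparametric $\rho$ up to $O(\tau^3)$, or $O(\tau^4)$ for symmetric errors. These results leave open whether a discrete instrument identifies anything exactly at a fixed noise level, and how far the approximation can be improved.

We give four results. First, if the error is bounded on one side, by an unknown and arbitrarily large constant, then the whole distribution of $(X^*,\varepsilon,Y,Z)$ is point identified (Theorem~\ref{th:exact}). This covers the example. The same holds for arbitrary errors if $X^*$ is bounded on one side.

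Second, if the error has tails of order $\exp(-|u/\tau|^r)$, the ambiguity about its moments is at most $\exp(-c/\tau^r)$, and the ambiguity about $\rho$ is almost as small (Theorem~\ref{th:orders}). Both are smaller than every power of $\tau$. Third, the identification assumption of EZ holds for every $K$ (Theorem~\ref{th:merm}).

Fourth, for Gaussian tails the ambiguity is real. The linear normal model with an almost normal measurement error is observationally equivalent to a nonlinear model at distance of order $\exp(-16/\tau^2)$ (Theorem~\ref{th:sharp}). Thus a large bounded error is compatible with point identification, while an arbitrarily small error with Gaussian tails need not be.

The proofs use exponential reweighting. Weighting the population by $e^{sX}$ preserves model~\eqref{eq:model} with the same $\rho$ and $p$, and tilts $X^*$ and $\varepsilon$ separately. If $\varepsilon$ is bounded above, its tilted variance vanishes as $s\to\infty$. A sequence of populations with shrinking errors, which is a thought experiment in EZ, is therefore contained in a single population. Along this sequence we construct a moment whose value is proportional to the \emph{difference} between the error variances of two candidate structures. Its remainder is small relative to that difference, which turns an expansion into an exact statement.

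The results have limits. They require $\rho$ and $p$ to be analytic. The Probit link is covered only when $X^*$ is bounded on one side. The proofs use large values of $s$, and we do not obtain a rate of estimation at a fixed noise level.

\smallskip
\noindent\textbf{Related Literature}
\citet{Kotlarski} and \citet{S04} use a second linear measurement. \citet{HINP} and \citet{S07} use an instrument with an additive first stage. \citet{HS08} and \citet{CCH} allow nonclassical errors, but assume injectivity conditions that fail when $X^*$ is continuous and both $Y$ and $Z$ are discrete. \citet{Mahajan} and \citet{Hu08} use discrete instruments for a discrete $X^*$. \citet{SH13} and \citet{GLL} need no instrument, but require $Y-\rho(X^*)$ to be independent of $X^*$, which excludes discrete choice and heteroskedasticity.

The closest results are those of EZ and \citet{EZNP}, who build on the expansions of \citet{Chesher}. The operator $\K$ used below is an infinite-order version of the MERM correction and of the corrected scores of \citet{Stefanski}. Exponential moment functions were used for the Logit model by \citet{HW}, and monotonicity was used to detect measurement error by \citet{Wilhelm}. The periodic perturbation in Theorem~\ref{th:sharp} is the device of \citet{Stieltjes} for indeterminate moment problems.

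\smallskip
\noindent\textbf{Organization of the paper}
Section~\ref{sec:frame} presents the framework and the identification results. Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:ext} discusses extensions. The regularity conditions and the proofs are in the appendices.

\section{Identification Framework}\label{sec:frame}

A \emph{structure} is a distribution of $(X^*,\varepsilon,Y,Z)$ that satisfies the next two assumptions.

\begin{assumption}{CME}{Classical Measurement Error}
$\varepsilon$ has mean zero and is independent of $(X^*,Y,Z)$.
\end{assumption}

\begin{assumption}{IV}{Binary Instrument}
$Z\in\{0,1\}$, $\E|Y|<\infty$, and $\E[Y|X^*,Z]=\rho(X^*)$.
\end{assumption}

Two structures are \emph{observationally equivalent} if they generate the same distribution of $(X,Y,Z)$. We mark the second structure by a tilde, and write
\[
A(s)\equiv\E[e^{s\varepsilon}],\qquad \tilde A(s)\equiv\E[e^{s\tilde\varepsilon}],\qquad \kappa\equiv A/\tilde A,\qquad \delta\equiv(\log\kappa)''.
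\]
Thus $\delta(s)$ is the difference between the two error variances after weighting by $e^{sX}$. The two errors have the same distribution if and only if $\delta\equiv0$.

\subsection{Special Case: Exponential Functions}

For $V\in\{1,Y,Z,YZ\}$, let $M_V(s)\equiv\E[\E[V|X^*]e^{sX^*}]$. Observational equivalence implies
\begin{equation}\label{eq:equiv}
M_VA=\tilde M_V\tilde A
\end{equation}
wherever the transforms converge absolutely.

Suppose that the true propensity is $p(x)=e^{\beta x}$ on the support of $X^*$, and the competing regression function is $\tilde\rho(x)=e^{\alpha x}$, with $\alpha,\beta>0$. Then $M_Z(s)=M_1(s+\beta)$ and $M_{YZ}(s)=M_Y(s+\beta)$. Likewise, $\tilde M_Y(s)=\tilde M_1(s+\alpha)$ and $\tilde M_{YZ}(s)=\tilde M_Z(s+\alpha)$. By~\eqref{eq:equiv},
\begin{align*}
\kappa(s)M_Y(s+\beta)&=\kappa(s+\alpha)M_1(s+\alpha+\beta),\\
\kappa(s+\beta)M_Y(s+\beta)&=\kappa(s+\alpha+\beta)M_1(s+\alpha+\beta).
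\end{align*}
Dividing eliminates both $\rho$ and the distribution of $X^*$. Taking logarithms,
\begin{equation}\label{eq:special}
\int_0^\alpha\!\!\int_0^\beta\delta(s+u+v)\,dv\,du=0\qquad\text{for all }s>0.
\end{equation}
Hence $\delta$ either vanishes or changes sign in every interval of length $\alpha+\beta$. We will show that one-sided errors cannot produce such oscillations, and that small errors can produce only exponentially small ones.

\subsection{General Case: Point Identification}

We state the conditions for the right tail. Replacing $X$ by $-X$ gives the version for the left tail.

\begin{assumption}{TAIL}{One Sub-Gaussian Tail}
For some $L$, $\E[e^{sX^*}]\le e^{Ls^2}$ for all $s\ge1$.
\end{assumption}

\begin{assumption}{REG}{Regularity and Relevance}
The functions $\rho$ and $p$ belong to the class $\A$ defined in Appendix~\ref{app:reg}.
\end{assumption}

A function $q\in\A$ is analytic in a strip around the real line and grows at most exponentially. If $X^*$ is unbounded above, $q'$ must be nonzero far in the right tail, and comparable there to its values at nearby complex points. This holds for every nonconstant polynomial, rational function without real poles, exponential function, and binary or multinomial Logit probability. It holds for $p$ if $Z$ follows a Logit model with a nonzero slope on $X^*$. It also holds for $p$ if the two distributions of $X^*$ given $Z$ are distinct finite mixtures of normals with a common variance. If $X^*$ is bounded above, we require instead that $q'$ have no real zero.

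\begin{theorem}[Point Identification]\label{th:exact}
Consider a structure satisfying Assumptions TAIL and REG, and an observationally equivalent structure with $\tilde\rho\in\A$. Suppose that either
\begin{enumerate}
\item[(a)] $\varepsilon$ and $\tilde\varepsilon$ are bounded above, or
\item[(b)] $X^*$ and $\tilde X^*$ are bounded above.
\end{enumerate}
Then the two structures coincide.
\end{theorem}

\begin{remark}
The bounds need not be known or equal, and the noise may dominate the signal. Neither $X^*$ nor $\varepsilon$ needs to have a density, and their characteristic functions may have zeros. In case (a) the support of $X^*$ may be the whole line. In case (b) the error is unrestricted, and nothing is assumed about the distribution of $X^*$ near its bound. In both cases the competing propensity $\tilde p$ is unrestricted.
\end{remark}

\subsection{Moderate Unbounded Errors}

We now allow both $X^*$ and $\varepsilon$ to be unbounded. The distribution of $X^*$ is held fixed, so the scale $\tau$ below plays the role of the noise-to-signal ratio.

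\begin{assumption}{MME}{Moderate Measurement Errors}
$\E\exp(|\varepsilon/\tau|^r)\le2$ and $\E\exp(|\tilde\varepsilon/\tau|^r)\le2$, where $r\ge1$.
\end{assumption}

Sub-Gaussian errors correspond to $r=2$. Laplace and logistic errors correspond to $r=1$.

\begin{theorem}[Identification Beyond All Orders]\label{th:orders}
Fix $r\ge1$, the constants of $\A$, and a distribution of $(X^*,Y,Z)$ satisfying Assumptions IV, TAIL, and REG. There is $c\in(0,1)$ with the following property. For all $\tau<c$, all errors $\varepsilon$ satisfying Assumption CME, and all observationally equivalent structures with $\tilde\rho\in\A$, Assumption MME implies
\begin{align}
\big|\E[\varepsilon^k]-\E[\tilde\varepsilon^k]\big|&\le k!\,\exp(-c/\tau^{r})\qquad\text{for all }k\ge2,\label{eq:mom}\\
\E\Big[\big(\rho(X^*)-\tilde\rho(X^*)\big)^2e^{-X^{*2}}\Big]&\le\exp\Big(-\frac{c}{\tau^{r}\log(1/\tau)}\Big).\label{eq:reg}
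\end{align}
\end{theorem}

\begin{remark}
The bounds are uniform over the shapes of the two error distributions. Suppose that $r=2$ and $\tau_n=O((\log n)^{-1/2-\epsilon})$ for some $\epsilon>0$. Then the diameter of the identified set for $\rho$, in the weighted norm of~\eqref{eq:reg}, is $o(n^{-1/2})$. An expansion of order $K$ guarantees this accuracy only for $\tau_n=o(n^{-1/(2K+2)})$.
\end{remark}

\subsection{Identification of the MERM Estimator}

Let $\rho(x)=\rho(x,\theta_0)$ be parametric. Consider the moment function
\[
g(x,y,z,\theta)\equiv\big(y-\rho(x,\theta)\big)\,(1,z)'\otimes(1,x,\dots,x^J)'
\]
and its MERM correction $\psi\equiv g-\sum_{k=2}^K\gamma_k\,\partial_x^kg$. Assumption ID of EZ has two parts:
\begin{enumerate}
\item[(i)] the Jacobian of $\E[\psi(X^*,Y,Z,\theta,\gamma)]$ has full column rank at $(\theta_0,0)$;
\item[(ii)] this expectation has no other zero in the parameter space $\Theta\times\Gamma$.
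\end{enumerate}
EZ verify (i) for $K=2$ when a second measurement is available.

\begin{theorem}[Identification at Every Order]\label{th:merm}
Suppose Assumptions IV, TAIL, and REG hold, together with Assumption PAR in Appendix~\ref{app:reg}. For every $K\ge2$ and every compact $\Gamma\subset\R^{K-1}$ containing $0$, there is a finite $J$ for which (i) and (ii) hold.
\end{theorem}

Assumption PAR consists of smoothness and moment conditions, and of identification of $\theta_0$ when $X^*$ is observed. Under the remaining regularity conditions of EZ, their asymptotic normality theorem therefore applies with a binary instrument at every order. It gives $\sqrt n$-consistent estimation whenever $\tau_n=O(n^{-\epsilon})$ for some $\epsilon>0$.

\section{Sharpness: The Linear Normal Model}\label{sec:sharp}

Let $Z$ be Bernoulli$(1/2)$, and let $U$ and $U'$ be $N(0,2)$, all independent. Consider
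\begin{equation}\label{eq:linear}
X^*=2\pi Z+U',\qquad Y=X^*+U.
\end{equation}
Here $\rho(x)=x$ and $p$ is logistic, so Assumptions TAIL and REG hold.

\begin{theorem}[Failure of Point Identification]\label{th:sharp}
Let $0<\tau\le1$ and $\eta\equiv\frac12\exp(-16/\tau^2)$. There is a symmetric error $\varepsilon$ for which model~\eqref{eq:linear} is observationally equivalent to a structure with a normal error $\tilde\varepsilon$, propensity $\tilde p=p$, and
\[
\tilde\rho(x)=x+\frac{2e\eta\sin x}{1+e\eta\cos x}.
\]
Both structures satisfy Assumptions TAIL and REG with constants that do not depend on $\tau$. Assumption MME holds with $r=2$, and $\E[\tilde\varepsilon^2]-\E[\varepsilon^2]\ge\exp(-16/\tau^2)$.
\end{theorem}

Hence the boundedness condition in Theorem~\ref{th:exact} cannot be replaced by a bound on the error variance, however small. For $r=2$, inequality~\eqref{eq:mom} is sharp up to the value of $c$, and~\eqref{eq:reg} is sharp up to the logarithm. The proof works for any integer-valued $Z$, so further values of the instrument on this lattice do not help.

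\section{Extensions}\label{sec:ext}

\subsection{Covariates and Other Moment Conditions}

Correctly measured covariates can be handled by conditioning on them. A richer instrument can be reduced to a binary one.

Theorem~\ref{th:exact} also applies beyond regression. Let $S$ be any observed vector such that $\varepsilon$ is independent of $(X^*,S)$. The last step of the proof recovers the distribution of $(X^*,S)$. Hence a parameter identified by $\E[g(X^*,S,\theta)]=0$ with correct data remains identified, whether or not $g$ is differentiable.

\subsection{Consistency at a Fixed Noise Level}

Consider the tuples consisting of the distributions of $X^*$ and $\varepsilon$ and the functions $\rho,p\in\A$, with the constants of $\A$ fixed. Restrict them by $|\varepsilon|\le L$, by $\E[e^{sX^*}]\le e^{Ls^2}$ for $|s|\ge1$, and by $|q'|\ge w_q$ on $\R$ for $q\in\{\rho,p\}$, with $w_q$ as in Appendix~\ref{app:reg}.

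This set is compact under weak convergence of the distributions and locally uniform convergence of the functions. The four functions $\omega\mapsto\E[Ve^{i\omega X}]$ depend continuously on the tuple, as elements of $L^2(e^{-\omega^2}d\omega)$. By the proof of Theorem~\ref{th:exact}, they determine the two distributions, and $\rho$ on the support of $X^*$. Minimizing the distance to their sample analogs therefore estimates these objects consistently from a random sample.

\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions}\label{app:reg}

\noindent\textbf{The class $\A$.}
Its constants are $h\in(0,1]$, $L\ge1$, and a positive continuous function $\underline w$. A function $q:\R\to\R$ belongs to $\A$ if it extends analytically to $\{|\im z|<2h\}$, $|q(0)|\le L$, and there is a function $w_q>0$ such that:
\begin{enumerate}
\item[(i)] $|\log w_q(0)|\le L$, and $\log w_q$ is $L$-Lipschitz;
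\item[(ii)] $|q'(x+iy)|\le Lw_q(x)$ for all $x\in\R$ and $|y|<2h$;
\item[(iii)] if the true $X^*$ is unbounded above, $|q'|\ge w_q$ on $[L,\infty)$; otherwise $|q'|\ge\underline w$ on $\R$.
\end{enumerate}
In particular, $|q(z)|\le Ce^{L|\re z|}$ in the strip. Translating $q$ changes only the constants. Finitely many functions with different constants belong to a common class.

Each example of Section~\ref{sec:frame} is a rational function, or a ratio of finite exponential sums whose denominator has positive coefficients. In a thin strip such a function satisfies $q'(z)\sim c\,z^me^{\lambda z}$ as $\re z\to\infty$, with $c\ne0$. One can take $w_q(x)=\frac{|c|}2(1+x)^me^{\lambda x}$ for $x\ge0$, continued by a large enough exponential for $x<0$. When $X^*$ is bounded above, the Probit link belongs to $\A$ with $w_q=1$.

\begin{assumption}{PAR}{Parametric Model}
\emph{(i)} $\Theta$ is compact with $\theta_0$ in its interior, and $\rho(\cdot,\theta)\in\A$ for every $\theta\in\Theta$.
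\emph{(ii)} For every $k\ge0$, $\partial_x^k\rho$ and $\partial_x^k\nabla_\theta\rho$ are continuous and $O(e^{L|x|})$ uniformly in $\theta$.
\emph{(iii)} $\E[Y^2]<\infty$, and $\E[e^{s|X^*|}]<\infty$ for all $s$.
\emph{(iv)} $\rho(X^*,\theta)=\rho(X^*,\theta_0)$ a.s.\ only if $\theta=\theta_0$, and $v'\nabla_\theta\rho(X^*,\theta_0)=0$ a.s.\ only if $v=0$.
\end{assumption}

\noindent\textbf{Notation.}
Let $b\equiv L+1$, and let $\mathbb H$ be the open right half-plane. Positive constants $C$ and $c$ may change between occurrences. Define the tilted expectation
\[
\E_s[F]\equiv\E\big[e^{sX^*}\E[F|X^*]\big]\big/\E[e^{sX^*}],
\]
and define $\tilde\E_s$ in the same way for the second structure. Functions inside these expectations are evaluated at $X^*$ and $\tilde X^*$, respectively. Let
\[
D\equiv(AA''-A'^2)\tilde A^2-(\tilde A\tilde A''-\tilde A'^2)A^2,\qquad\text{so that}\qquad\delta=D/(A\tilde A)^2.
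\]
Suppose $A(u)<\infty$ for some $u>L$. Then $\E[e^{uX}]<\infty$, so $\E[e^{u\tilde X^*}]$ and $\tilde A(u)$ are finite. Since $\E|Y|<\infty$ and $\rho,\tilde\rho\in\A$, identity~\eqref{eq:equiv} then holds, with absolutely convergent transforms, at all complex $\zeta$ with $0\le\re\zeta\le u-L$.

\section{Auxiliary Lemmas}

Let $R_j\to\infty$. Consider functions $F_j$ that, for each compact $E\subset\mathbb H$, are analytic on $R_jE$ for all large $j$. We call the sequence \emph{flat} if
\begin{enumerate}
\item[(F1)] $\limsup_j R_j^{-1}\sup_{z\in E}\log|F_j(R_jz)|\le0$ for every compact $E\subset\mathbb H$;
\item[(F2)] $R_j^{-1}\log|F_j(R_jz_j)|\to0$ for some points $z_j$ in a compact subset of $\mathbb H$.
\end{enumerate}
We usually drop the index $j$. The first lemma says that a flat sequence varies slowly along most long vertical segments.

\begin{lemma}\label{lem:flat}
Let $F_j$ be flat. Fix $T\ge1$ and let $Q\equiv\{|\re\zeta|\le T,\ |\im\zeta|\le TR\}$. There are $\eta=\eta_j\to0$ such that, for all $s\in[R,2R]$ outside a set of measure $o(R)$,
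\[
\big|\log|F(s)|\big|\le\eta R,\qquad \big|\log|F(s+\zeta)/F(s)|\big|\le\eta|\zeta|\quad\text{for all }\zeta\in Q.
\]
Along any sequence of such points $s$, $F(s+\zeta)/F(s)\to1$ locally uniformly on $\{|\re\zeta|<T\}$.
\end{lemma}

\begin{proof}
Choose three concentric closed discs $\mathcal D\subsetneq\mathcal D'\subsetneq\mathcal D''\subset\mathbb H$ such that $\mathcal D$ contains the points in (F2) and the rectangle $[1/2,3]\times[-T,T]$. Let $\zeta_k=x_k+iy_k$, $k\le n$, be the zeros of $F$ in the interior of $R\mathcal D'$, with multiplicity. Jensen's formula in $R\mathcal D''$, at the point in (F2), gives $n=o(R)$.

Divide $F$ by the Blaschke product of $R\mathcal D'$ with these zeros. The logarithm of the modulus of the quotient is harmonic. It is at most $o(R)$ on $R\mathcal D'$, and at least $-o(R)$ at the point in (F2). By Harnack's inequality it is $o(R)$ on $R\mathcal D$, with gradient $o(1)$. The denominator of each Blaschke factor contributes $O(1)$ on $R\mathcal D$, with gradient $O(1/R)$. Hence, uniformly on $R\mathcal D$,
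\begin{equation}\label{eq:factor}
\log|F(\zeta)|=\sum_k\log\frac{|\zeta-\zeta_k|}R+v(\zeta),\qquad v=o(R),\quad\nabla v=o(1).
\end{equation}

For real $s$, put $t_k\equiv s-x_k$ and
\[
m_1(s)\equiv\sup_{u>0}\frac{\#\{k:|t_k|\le u\}}u,\quad m_2(s)\equiv\sum_k\frac{|y_k|}{t_k^2+y_k^2},\quad m_3(s)\equiv\Big|\sum_k\re\frac1{s-\zeta_k}\Big|.
\]
Each set $\{m_i>\epsilon\}$ has measure at most $Cn/\epsilon$. For $m_1$ this is the Hardy--Littlewood inequality. For $m_2$ it is Markov's inequality. The function $m_3/\pi$ is the modulus of the Hilbert transform of a measure of mass $n$, a sum of Poisson kernels and point masses. So for $m_3$ it is the weak type inequality for that transform \citep{Loomis}. In addition,
\[
\int_R^{2R}\sum_k\big|\log(|s-\zeta_k|/R)\big|\,ds\le CnR.
\]
Take $\epsilon\equiv\sqrt{(n+1)/R}\to0$. Outside a set of measure $O(\epsilon R)$ we have $m_i(s)\le\epsilon$ for $i=1,2,3$, and $\sum_k|\log(|s-\zeta_k|/R)|\le\epsilon R$. The last inequality and~\eqref{eq:factor} give the first bound.

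Fix such an $s$. Since $m_1(s)\le\epsilon$, we have $|t_k|\ge1/\epsilon>2T$ for all $k$, and $\sum_kt_k^{-2}\le2\epsilon^2$. It follows that $m_i\le4\epsilon$ on $[s-T,s+T]$ for $i=1,2,3$. The bound on $m_3$ controls the change of the sum in~\eqref{eq:factor} along this interval.

A vertical move by $i\omega$ from a point of the interval changes the $k$-th term by
\[
\frac12\log\frac{t_k^2+(y_k-\omega)^2}{t_k^2+y_k^2},
\]
with $t_k$ evaluated at that point. If $|y_k|\le2|\omega|$, this is at most $\frac12\log(1+9\omega^2/t_k^2)$ in modulus. These terms sum to at most $m_1\int_0^\infty\frac12\log(1+9\omega^2/u^2)\,du=\frac{3\pi}2m_1|\omega|$. If $|y_k|>2|\omega|$, differentiating in $\omega$ bounds the change by $6|\omega||y_k|/(t_k^2+y_k^2)$. These terms sum to at most $6m_2|\omega|$. This proves the second bound.

Finally, $F(s+\cdot)/F(s)$ equals one at zero, and its modulus tends to one locally uniformly. The last claim follows from Montel's theorem.
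\end{proof}

The second lemma writes functions in $\A$ as superpositions of exponentials. Let $Q_0\equiv\{|\re\zeta|\le b,\ |\im\zeta|\le\Omega\}$, where $\Omega>0$.

\begin{lemma}\label{lem:exp}
For $q\in\A$ and $t\in\R$ there is a complex measure $\lambda_q^t$ on the two lines $\re\zeta=\pm b$, with density at most $Cw_q(t)e^{-h|\im\zeta|}$ in modulus, such that
\begin{equation}\label{eq:rep}
q'(t+x)=\int e^{\zeta x}\,\lambda_q^t(d\zeta),\qquad x\in\R.
\end{equation}
For every function $m$ analytic on $Q_0$,
\begin{equation}\label{eq:recenter}
\Big|\int_{Q_0}m(\zeta)e^{\zeta t}\,\lambda_q^0(d\zeta)-\int_{Q_0}m(\zeta)\,\lambda_q^t(d\zeta)\Big|\le Ce^{C|t|-h\Omega}\sup_{Q_0}|m|.
\end{equation}
Here $C$ depends only on $h$ and $L$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, and write $\hat f(\zeta)\equiv\int f(x)e^{-\zeta x}dx$. Split $q'=f^t_++f^t_-$, where $f_\pm^t(x)\equiv q'(x)\Phi(\pm(x-t))$. On the line $\re\zeta=\pm b$, oriented upward, define
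\[
\lambda_q^t(d\zeta)\equiv e^{\zeta t}\hat f_\pm^t(\zeta)\,d\zeta/(2\pi i).
\]
Since $b>L$, the transforms converge. Moving the path of integration to $\im x=h$ or $\im x=-h$ gives the bound on the density. Fourier inversion gives~\eqref{eq:rep}.

Let $f\equiv f_+^0-f_+^t=-(f_-^0-f_-^t)$. This function has Gaussian decay in both directions. So $\hat f$ is entire, and $|\hat f(\zeta)|\le Ce^{C|t|-h|\im\zeta|}$ for $|\re\zeta|\le b$. The difference in~\eqref{eq:recenter} is the integral of $m(\zeta)e^{\zeta t}\hat f(\zeta)/(2\pi i)$ over the two vertical sides of $Q_0$, with opposite orientations. By Cauchy's theorem it equals an integral over the two horizontal sides, which gives the bound.
\end{proof}

For $a\ge0$, let $q_a(t)\equiv\int_0^1q'(t-ua)\,du$.

\begin{lemma}\label{lem:sign}
Suppose Assumption TAIL holds, and fix $a\ge0$ and $u>0$. There are $C,c>0$ such that for all large $R$, all $s\in[R,2R]$, and all $q,p\in\A$,
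\[
\E_s[e^{u|X^*|}]\le e^{CR},\qquad\E_s[w_qw_p]\ge e^{-CR},\qquad\big|\E_s[q_ap_a]\big|\ge c\,\E_s[w_qw_p].
\]
\end{lemma}

\begin{proof}
The function $\log\E[e^{sX^*}]$ is convex and lies between $-Cs$ and $Ls^2$ for $s\ge1$. So its derivative is $O(R)$ on $[R/2,3R]$, which gives the first bound. Let $W\equiv w_qw_p$. We have $|\log W(t)|\le2L(1+|t|)$, so the second bound follows from the first and Jensen's inequality.

Let $\bar x\le\infty$ be the upper end of the support of $X^*$. Put $x_1\equiv L+a$ if $\bar x=\infty$, and $x_1\equiv\bar x-1$ otherwise. By the definition of $\A$, $|q_ap_a|\le CW$ everywhere. For $x_1<t\le\bar x$, the product $q_ap_a$ has a constant sign and modulus at least $cW$. Choose a compact interval $[x_2,x_3]$ of positive probability with $x_2>x_1$. For $s\ge2L$,
\[
\E\big[e^{sX^*}W1\{X^*\le x_1\}\big]\le Ce^{sx_1},\qquad\E[e^{sX^*}W]\ge ce^{sx_2}.
\]
So the contribution of $\{X^*\le x_1\}$ is negligible, and the third bound follows.
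\end{proof}

\section{The Main Step}

The following proposition replaces equation~\eqref{eq:special} in the general case. It does not use the normalization of the means of the errors.

\begin{proposition}\label{prop:main}
Fix $a\ge0$ and a distribution of $(X^*,Y,Z)$ satisfying Assumptions IV, TAIL, and REG. Let $R_j\to\infty$. For each $j$, consider a second distribution satisfying Assumption IV with $\tilde\rho_j\in\A$. Suppose that analytic functions $A_j$ and $\tilde A_j$ satisfy~\eqref{eq:equiv} on $\{R_j/2\le\re\zeta\le3R_j\}$, with absolutely convergent $M_V$ and $\tilde M_V$. Then the three sequences $A_j$, $\tilde A_j$, and $e^{a\zeta}D_j(\zeta)$ cannot all be flat.
\end{proposition}

\begin{proof}
Suppose they are flat. Fix $T>2b$, to be chosen at the end, and put $\Omega\equiv TR/2$. Then $Q_0+Q_0\subset Q$. All bounds below hold for large $j$, and \emph{the constants $C$ do not depend on $T$}.

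Choose $s=s_j\in[R,2R]$ at which Lemma~\ref{lem:flat} applies to all three sequences. Let $k(\zeta)\equiv\kappa(s+\zeta)/\kappa(s)$. Then $k$ is analytic and has no zeros on $Q$. For some $\eta\to0$ and all $\zeta\in Q_0+Q_0$,
\begin{equation}\label{eq:bounds}
|k(\zeta)|^{\pm1}\le e^{\eta|\zeta|},\qquad\Big|\frac{\delta(s+\zeta)}{\delta(s)}\Big|\le Ce^{\eta|\zeta|},\qquad|\delta(s)|\ge e^{-CR}.
\end{equation}
Moreover, locally uniformly on $\{|\re\zeta|<T\}$,
\begin{equation}\label{eq:limits}
k(\zeta)\to1,\qquad\delta(s+\zeta)/\delta(s)\to e^{-a\zeta}.
\end{equation}

\emph{Step 1: A moment condition.}
For $\varphi(x)=\int e^{\zeta x}\nu(d\zeta)$, where $\nu$ is a finite complex measure on $Q_0+Q_0$, write $\K\varphi(x)\equiv\int k(\zeta)e^{\zeta x}\nu(d\zeta)$. By~\eqref{eq:equiv},
\begin{equation}\label{eq:transfer}
\tilde\E_s[V\varphi]=\E_s[V\K\varphi],\qquad V\in\{1,Y,Z,YZ\}.
\end{equation}
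For $q\in\A$, define the truncation
\[
q^\Omega(x)\equiv q(0)+\int_{Q_0}\frac{e^{\zeta x}-1}\zeta\,\lambda_q^0(d\zeta)=\int e^{\zeta x}\,\nu_q(d\zeta).
\]
Here $\nu_q$ is $\zeta^{-1}\lambda_q^0$ restricted to $Q_0$, plus an atom at zero. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:trunc}
|q(x)-q^\Omega(x)|\le Ce^{b|x|-h\Omega},\qquad\int e^{h|\zeta|/2}\,|\nu_q|(d\zeta)\le C.
\end{equation}

From now on $q\equiv\tilde\rho$. Let
\[
\chi(x)\equiv\int k(\xi)^{-1}e^{\xi x}\,\nu_p(d\xi),\qquad\text{so that}\qquad\K\chi=p^\Omega.
\]
Both $|\chi|$ and $|\K q^\Omega|$ are at most $Ce^{b|x|}$. Assumption IV for the second distribution gives
\[
\tilde\E_s[(Y-q)(Z-\chi)]=0.
\]
Replacing $q$ by $q^\Omega$ changes the left-hand side by at most $Ce^{-h\Omega}\tilde\E_s[e^{2b|\tilde X^*|}]$. By~\eqref{eq:transfer} with $\varphi(x)=e^{\pm2bx}$ and Lemma~\ref{lem:sign}, this is at most $e^{CR-h\Omega}$. Expanding the product and applying~\eqref{eq:transfer} to each term yields
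\begin{equation}\label{eq:star}
\Big|\E_s\big[\rho p-\rho\,\K\chi-p\,\K q^\Omega+\K(q^\Omega\chi)\big]\Big|\le e^{CR-h\Omega}.
\end{equation}
The rest of the proof uses the second distribution only through~\eqref{eq:star}.

\emph{Step 2: Factoring out $\delta(s)$.}
The integrand in~\eqref{eq:star} equals
\[
(\rho-\K q^\Omega)(p-p^\Omega)+\big\{\K(q^\Omega\chi)-p^\Omega\,\K q^\Omega\big\}.
\]
By~\eqref{eq:trunc} and Lemma~\ref{lem:sign}, the first term has expectation at most $e^{CR-h\Omega}$ in modulus. The second term, at the point $t$, is
\[
\iint\Big(\frac{k(\zeta+\xi)}{k(\xi)}-k(\zeta)\Big)e^{(\zeta+\xi)t}\,\nu_q(d\zeta)\,\nu_p(d\xi).
\]
Since $k(0)=1$ and $(\log k)''=\delta(s+\cdot)$, we have
\[
\frac{k(\zeta+\xi)}{k(\zeta)k(\xi)}=e^{\ell},\qquad\ell\equiv\zeta\xi\int_0^1\!\!\int_0^1\delta(s+u\zeta+v\xi)\,du\,dv.
\]
Hence the expression in parentheses equals $\delta(s)\,\zeta\xi\,B(\zeta,\xi)$, where
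\[
B(\zeta,\xi)\equiv k(\zeta)\,\frac{e^\ell-1}\ell\int_0^1\!\!\int_0^1\frac{\delta(s+u\zeta+v\xi)}{\delta(s)}\,du\,dv
\]
is analytic on $Q_0\times Q_0$. The second term is therefore $\delta(s)H(t)$, with
\[
H(t)\equiv\iint_{Q_0\times Q_0}B(\zeta,\xi)e^{(\zeta+\xi)t}\,\lambda_q^0(d\zeta)\,\lambda_p^0(d\xi).
\]
By~\eqref{eq:star} and the lower bound on $|\delta(s)|$,
\begin{equation}\label{eq:small}
|\E_s[H]|\le e^{CR-h\Omega}.
\end{equation}

\emph{Step 3: The sign of $H$.}
We have $|(e^\ell-1)/\ell|\le\max\{1,|e^\ell|\}$. So~\eqref{eq:bounds} and~\eqref{eq:limits} give
\[
|B(\zeta,\xi)|\le Ce^{3\eta(|\zeta|+|\xi|)},\qquad B(\zeta,\xi)\to B_\infty(\zeta,\xi)\equiv\int_0^1\!\!\int_0^1e^{-a(u\zeta+v\xi)}\,du\,dv.
\]
In particular, $|B|\le e^{h\Omega/2}$ on $Q_0\times Q_0$. Applying~\eqref{eq:recenter} in each variable,
\[
H(t)=\iint_{Q_0\times Q_0}B\,d\lambda_q^t\,d\lambda_p^t+O\big(e^{C|t|-h\Omega/2}\big).
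\]
By~\eqref{eq:rep}, the integral of $B_\infty$ against the untruncated measure $\lambda_q^t\otimes\lambda_p^t$ equals $q_a(t)p_a(t)$. The density of this measure is at most $Cw_q(t)w_p(t)e^{-h|\im\zeta|-h|\im\xi|}$. Dominated convergence therefore gives
\[
H(t)=q_a(t)p_a(t)+o(1)\,w_q(t)w_p(t)+O\big(e^{C|t|-h\Omega/2}\big),
\]
uniformly in $t\in\R$ and $q\in\A$.

Take $\E_s$ and use~\eqref{eq:small} and Lemma~\ref{lem:sign}. This yields
\[
(c-o(1))\,e^{-CR}\le(c-o(1))\,\E_s[w_qw_p]\le e^{CR-hTR/4}.
\]
Since $C$ does not depend on $T$, this is false for large $j$ if $T$ was chosen large enough.
\end{proof}

\section{Proof of Theorem~\ref{th:exact}}

\emph{Case (a).} In each structure, move a constant from the error to the regressor so that the support of the error has upper end zero. This changes only the constants in Assumptions TAIL and REG. Now $|A|,|\tilde A|\le1$ on $\mathbb H$. Also $A(s)\ge e^{-\epsilon s}\Pr(\varepsilon>-\epsilon)$ for every $\epsilon>0$, and likewise for $\tilde A$. So $A$ and $\tilde A$ are flat along every sequence $R_j\to\infty$.

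The function $D$ is bounded on $\{\re\zeta\ge1\}$, say by $C_0$. Suppose $D\not\equiv0$, and let
\[
a\equiv-\limsup_{s\to\infty}s^{-1}\log|D(s)|\in[0,\infty].
\]
For $0\le a'<a$, the function $e^{a'(\zeta-1)}D(\zeta)$ has exponential type and is bounded on the line $\re\zeta=1$ and on $[1,\infty)$. By the Phragm\'en--Lindel\"of principle, it is bounded in each of the two quadrants. By the same principle in the half-plane, it is bounded by $C_0$. Letting $a'\uparrow a$ shows that $a<\infty$ and that $e^{a\zeta}D(\zeta)$ is bounded on $\{\re\zeta\ge1\}$. If $a=0$, this is immediate.

Thus $e^{a\zeta}D(\zeta)$ is flat along a sequence $R_j$ that attains the upper limit. This contradicts Proposition~\ref{prop:main}. So $D\equiv0$, and $\log\kappa$ is affine on $(0,\infty)$. Since $\kappa(0+)=1$, the two error distributions are translates of each other. The original errors both have mean zero, so they have the same distribution.

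\emph{Case (b).} We use the following consequence of the reflection principle. A function that is analytic on $\mathbb H$, continuous on its closure, and zero on an interval of the imaginary axis vanishes identically.

Translate so that the supports of $X^*$ and $\tilde X^*$ have upper end zero. Identity~\eqref{eq:equiv} holds on the imaginary axis, and $A\ne0$ near the origin. So $M_V\tilde M_1=\tilde M_VM_1$ on an interval of that axis, and hence on $\mathbb H$. This is~\eqref{eq:equiv} with $(\tilde M_1,M_1)$ in place of $(A,\tilde A)$. The argument of case (a) now shows that the distribution of $\tilde X^*$ is a translate of that of $X^*$. Since $M_1$ is nonzero on a dense subset of the imaginary axis, the two error distributions are translates as well. As before, they coincide.

\emph{Conclusion.} Return to the original coordinates, and let $S=(Y,Z)$. For a Borel set $E$, the functions $\E[1\{S\in E\}e^{\zeta X^*}]$ and $\E[1\{S\in E\}e^{\zeta\tilde X^*}]$ are analytic on $\mathbb H$ and continuous on its closure. They agree on the imaginary axis wherever $A=\tilde A\ne0$. So they agree everywhere, and $(X^*,S)$ and $(\tilde X^*,S)$ have the same distribution. \hfill Q.E.D.

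\section{Proof of Theorem~\ref{th:orders}}

Let $\epsilon\in(0,1]$ and $|\zeta|\le\epsilon^{r-1}\tau^{-r}$. Then $|\zeta\varepsilon|\le\epsilon|\zeta|+|\varepsilon/\tau|^r$, so
\begin{equation}\label{eq:growth}
|A(\zeta)|,\ |\tilde A(\zeta)|\le2e^{\epsilon|\zeta|}.
\end{equation}
On the real line $A,\tilde A\ge1$, by Jensen's inequality.

\emph{Step 1: The errors.} We show that for some $c_0\in(0,1)$ and all $\tau<c_0$,
\begin{equation}\label{eq:mgf}
|A(\zeta)-\tilde A(\zeta)|\le\exp(-c_0\tau^{-r})\qquad\text{for }|\zeta|\le c_0\tau^{-r}.
\end{equation}
Suppose that~\eqref{eq:mgf} fails with $c_0=1/j$ for every $j\ge2$, for some $\tau_j<1/j$ and some pair of structures. Put $R_j\equiv j^{-1/2}\tau_j^{-r}$, so that $R_j\to\infty$ and $R_j\tau_j^r\to0$. By~\eqref{eq:growth} and Cauchy's estimates, $A$, $\tilde A$, $A-\tilde A$, and $D$ satisfy (F1) for every compact $E\subset\mathbb C$. The sequences $A$ and $\tilde A$ are flat. By Proposition~\ref{prop:main} with $a=0$, no subsequence of $D$ is flat. Hence $|D|\le e^{-cR}$ on $[R,2R]$ for some $c>0$ and all large $j$.

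The two-constants theorem \citep[Section 4.3]{Ransford} has the following consequence. Suppose a sequence satisfies (F1) for all compact subsets of $\mathbb C$, and is at most $e^{-cR}$ in modulus on $RI$ for a fixed segment $I$. Then, for some $c'>0$ and all large $j$, it is at most $e^{-c'R}$ in modulus on $\{|\zeta|\le R\}$.

Applying this to $D$ gives $|\delta|\le|D|\le e^{-cR}$ on $[0,R]$. The function $\log\kappa$ and its derivative vanish at zero. Integrating twice gives $|A-\tilde A|=\tilde A|\kappa-1|\le e^{-cR}$ on $[0,R]$, with a smaller $c$. A second application gives $|A-\tilde A|\le e^{-cR}$ on $\{|\zeta|\le R\}$. Since $\tau_j^{-r}/j=o(R_j)$, this contradicts the failure of~\eqref{eq:mgf}.

Inequality~\eqref{eq:mom} follows from~\eqref{eq:mgf} and Cauchy's estimates on the unit circle.

\emph{Step 2: The regression functions.} We use the minimum modulus theorem \citep[Chapter I, Theorem 11]{Levin}. Let $F$ be analytic on $\{|\zeta|\le2e\varrho\}$ with $F(0)=1$ and $|F|\le M$, and let $0<\epsilon\le1$. Then
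\[
\log|F(\zeta)|\ge-\big(2+\log(3e/2\epsilon)\big)\log M
\]
on $\{|\zeta|\le\varrho\}$, outside discs whose radii sum to at most $4\epsilon\varrho$.

Let $N\equiv c_1\tau^{-r}/\log(1/\tau)$, and let $\tau$ be small. Apply the theorem to $\tilde A$ with $\varrho=2N$ and $4\epsilon\varrho=1/4$. By~\eqref{eq:growth}, $\log M\le CN$. Some line $\re\zeta=s_0\in[0,1]$ avoids the discs, so
\[
|\tilde A(s_0+i\omega)|\ge e^{-CN\log N}\qquad\text{for }|\omega|\le N.
\]
On this line $M_V$ and $\tilde M_V$ are bounded by a constant, because $\E|Y|<\infty$ and $\E[e^{b\tilde X^*}]\le\E[e^{bX}]\le C$. By~\eqref{eq:equiv}, $\tilde M_V-M_V=M_V(A-\tilde A)/\tilde A$. If $c_1$ is small enough, \eqref{eq:mgf} therefore gives
\begin{equation}\label{eq:close}
|(\tilde M_V-M_V)(s_0+i\omega)|\le Ce^{-N}\qquad\text{for }|\omega|\le N.
\end{equation}

Let $\varphi(x)\equiv(\rho(x)-\tilde\rho(x))e^{-x^2}$. The left-hand side of~\eqref{eq:reg} equals $\E[Y\varphi(X^*)]-\E[(\tilde\rho\varphi)(X^*)]$. The same expression for the second structure is zero. By analyticity, each of $\varphi$ and $\tilde\rho\varphi$ has the form $\int e^{(s_0+i\omega)x}f(\omega)\,d\omega$ with $|f(\omega)|\le Ce^{-h|\omega|}$. Hence the left-hand side of~\eqref{eq:reg} is at most
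\[
C\sum_{V\in\{1,Y\}}\int e^{-h|\omega|}\,|(\tilde M_V-M_V)(s_0+i\omega)|\,d\omega\le Ce^{-hN},
\]
by~\eqref{eq:close}. Taking $c$ small enough proves~\eqref{eq:reg}. \hfill Q.E.D.

\section{Proof of Theorem~\ref{th:merm}}

We first use all the instruments $x^j$ and $x^jz$, $j\ge0$. By Assumption PAR, power series can be summed under the expectations below. So a moment identity that holds for all these instruments also holds for $e^{\zeta x}$ and $ze^{\zeta x}$, for every $\zeta\in\mathbb C$. By Fubini's theorem it holds for the superpositions of exponentials used below.

\emph{Step 1: Global identification.} Suppose that all the corrected moments vanish at $(\theta,\gamma)$. Put $q\equiv\rho(\cdot,\theta)$ and $\kappa(\zeta)\equiv1-\sum_{k=2}^K\gamma_k\zeta^k$. Then, for every instrument $\varphi$,
\begin{equation}\label{eq:merm}
\E\big[\kappa(\partial_x)\{(Y-q(x))\varphi(x,Z)\}\big|_{x=X^*}\big]=0.
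\end{equation}
Suppose $\gamma\ne0$. Then $A\equiv\kappa$, $\tilde A\equiv1$, and $D=\kappa\kappa''-\kappa'^2$ are nonzero polynomials, so they are flat.

Define $s$, $k$, $\K$, and $\chi$ as in the proof of Proposition~\ref{prop:main}, with $a=0$. Here $\K=k(\partial_x)$ is a differential operator of order at most $K$ with bounded coefficients. With $\varphi=e^{sx}(z-\chi(x))$, equation~\eqref{eq:merm} reads
\[
\E_s\big[\K\{(Y-q)(Z-\chi)\}\big]=0.
\]
The derivatives of $q-q^\Omega$ up to order $K$ are at most $C\Omega^Ke^{b|x|-h\Omega}$ in modulus, and those of $\chi$ are at most $Ce^{b|x|}$. Replacing $q$ by $q^\Omega$ therefore gives~\eqref{eq:star}. Steps 2 and 3 of that proof yield a contradiction.

Thus $\gamma=0$. Now~\eqref{eq:merm} with $\varphi=e^{i\omega x}$ gives $q(X^*)=\rho(X^*)$ a.s., so $\theta=\theta_0$.

\emph{Step 2: The rank condition.} A linear relation among the columns of the infinite Jacobian consists of a vector $v$ and a polynomial $P(\zeta)=\sum_{k=2}^Kc_k\zeta^k$ such that, for every instrument $\varphi$,
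\[
\E\big[v'\nabla_\theta\rho(X^*,\theta_0)\,\varphi(X^*,Z)\big]+\E\big[P(\partial_x)\{(Y-\rho(x))\varphi(x,Z)\}\big|_{x=X^*}\big]=0.
\]
By Lemma~\ref{lem:exp} we may take $\varphi=e^{sx}(z-p(x))$. The first term is then zero. Let $F_t(x)\equiv(\rho(t)-\rho(x))(p(t)-p(x))$. Conditioning on $X^*$ in the second term gives
\[
\sum_{k=0}^K\frac{P^{(k)}(s)}{k!}\,\E_s\big[F^{(k)}_{X^*}(X^*)\big]=0.
\]
We have $F_t(t)=F_t'(t)=0$ and $F_t''(t)=2\rho'(t)p'(t)$. By Cauchy's estimates, $|F_t^{(k)}(t)|\le Cw_\rho(t)w_p(t)$.

If $P\ne0$, then $P^{(k)}(s)=o(|P''(s)|)$ for $k\ge3$ as $s\to\infty$. So $\E_s[\rho'p']=o(\E_s[w_\rho w_p])$, which contradicts Lemma~\ref{lem:sign}. Hence $P=0$. Taking $\varphi=e^{i\omega x}$ and using Assumption PAR(iv) gives $v=0$.

\emph{Step 3: Finitely many instruments.} By Step 2, the Jacobian has full column rank for some finite $J_0$. So $(\theta_0,0)$ is the only zero of these moments in an open neighborhood. By Step 1, at every point of $\Theta\times\Gamma$ outside this neighborhood some moment is nonzero. By continuity and compactness, finitely many moments suffice. \hfill Q.E.D.

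\section{Proof of Theorem~\ref{th:sharp}}

Let $\phi_v$ be the $N(0,v)$ density. If $\eta\le e^{-2/v}$, let $N_\eta(v)$ be the distribution with density
\[
\phi_v(u)\,\frac{1+\eta e^{2/v}\cos(2u/v)}{1+\eta}.
\]
A Gaussian integral shows that its moment generating function is
\begin{equation}\label{eq:mod}
e^{vs^2/2}\,\frac{1+\eta\cos2s}{1+\eta}.
\end{equation}

Put $v\equiv\tau^2/8$, so that $\eta=\frac12e^{-2/v}$. Take the following variables, independent of each other and of $Z$:
\[
U_1,U_2\sim N(0,1),\qquad\tilde U_2\sim N_\eta(1),\qquad\varepsilon\sim N_\eta(v),\qquad\tilde\varepsilon\sim N(0,v).
\]
Define
\[
Y\equiv2\pi Z+2U_1,\qquad X^*\equiv2\pi Z+U_1+U_2,\qquad\tilde X^*\equiv2\pi Z+U_1+\tilde U_2.
\]
The first structure is~\eqref{eq:linear} with $U'=U_1+U_2$ and $U=U_1-U_2$. By~\eqref{eq:mod}, $U_2+\varepsilon$ and $\tilde U_2+\tilde\varepsilon$ have the same distribution. Both are independent of $(Z,U_1)$, so the structures are observationally equivalent.

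By~\eqref{eq:mod} again, $U_1+\tilde U_2\sim N_\eta(2)$. Its density is $f(u)\propto e^{-u^2/4}(1+e\eta\cos u)$. Since $U_1$ is standard normal, differentiating the convolution gives
\[
\E[U_1|U_1+\tilde U_2=u]=-\frac{f'(u)}{f(u)}=\frac u2+\frac{e\eta\sin u}{1+e\eta\cos u}.
\]
Substituting $u=x-2\pi z$ shows that $\E[Y|\tilde X^*=x,Z=z]=\tilde\rho(x)$ for both values of $z$. So Assumption IV holds. The periodic factor cancels in $f(x-2\pi)/f(x)$, so both propensities have log odds $\pi x-\pi^2$. Since $e\eta<10^{-6}$, Assumptions TAIL and REG hold with constants that do not depend on $\tau$.

Both error densities are at most $\frac32\phi_v$. So the expectations in Assumption MME are at most $\frac32(3/4)^{-1/2}<2$. Finally, \eqref{eq:mod} gives
\[
\E[\tilde\varepsilon^2]-\E[\varepsilon^2]=\frac{4\eta}{1+\eta}\ge\exp(-16/\tau^2).
\]
\hfill Q.E.D.

\end{document}
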